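# Vanishing Step Sizes in the Hybrid Method: An Almost Everywhere Threshold of Exponent 3/2 on a Cone of Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the lower bound on the step sizes $r_n$ can be relaxed in the hybrid method of Takahashi, Wen and Yao for the split common fixed point problem. It can be replaced by $\sum r_n^2=\infty$. We then study the split feasibility problem formed by a hyperplane and a point on it. Suppose that $r_n\in(0,1]$, $r_n\to0$, $r_{n+1}/r_n\to1$, and that an explicit nondegeneracy condition holds. On an open cone of starting points, the method finds the solution from every point exactly when $\sum r_n^2=\infty$, from almost every point exactly when $\sum r_n^{3/2}=\infty$, and from a residual set exactly when $\sum r_n=\infty$. In particular, if $r_n=n^{-\gamma}$ with $2/3<\gamma\le1$ and the starting point is uniform on the unit sphere of $\mathbb R^d$, the method converges to a non-solution with probability at least $1-2e^{-c_\gamma d}$, where $c_\gamma>0$.

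*Keywords:* Split common fixed point problem, hybrid method, generalized demimetric mapping, step size, expanding map.

*2010 Mathematics Subject Classification:* 47H09, 47J25, 37E05.

## 1. Introduction

Let $E$ be a smooth Banach space with duality mapping $J$, and let $\theta\ne0$. Following [8], we call $U\colon E\to E$ *$\theta$-generalized demimetric* if its fixed point set $F(U)$ is nonempty and
$$\theta\langle x-q,J(x-Ux)\rangle\ge\|x-Ux\|^2\qquad(x\in E,\ q\in F(U)).$$
Metric projections have this property with $\theta=1$. A sequence $\{U_n\}$ with a common fixed point satisfies *condition* (I) [1] if, whenever $\{q_n\}$ is bounded and $q_n-U_nq_n\to0$, all weak cluster points of $\{q_n\}$ lie in $\bigcap_nF(U_n)$. Using the hybrid method [7, 10], Takahashi, Wen and Yao obtained the following result.

**Theorem 1.1.** ([14, Theorem 3.2]) *Let $H$ be a Hilbert space, $V$ a smooth, strictly convex and reflexive Banach space, and $A\colon H\to V$ a nonzero bounded linear operator. Let $S_n\colon H\to H$ and $T_n\colon V\to V$ be $\theta_n$- and $\tau_n$-generalized demimetric. Assume that both families satisfy condition* (I) *and that $\mathbf G=\bigcap_nF(S_n)\cap A^{-1}\bigcap_nF(T_n)\neq\emptyset$. For $x_1\in H$ put*
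$$\begin{cases}z_n=((1-\lambda_n)I+\lambda_nS_n)\big(x_n-r_nh_nA^*J_V(Ax_n-T_nAx_n)\big),\\ y_n=(1-\alpha_n)x_n+\alpha_nz_n,\\ C_n=\{z:\|y_n-z\|\le\|x_n-z\|\},\\ D_n=\{z:\langle x_n-z,x_1-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap D_n}x_1.\end{cases}\tag{1}$$
*Suppose that $0<\alpha_n\le1$, $0<\lambda_n\theta_n\le2$, $\tau_nh_n>0$, that $\alpha_n$, $|\lambda_n|$ and $|h_n|$ are bounded away from $0$, that $\{h_n\}$ is bounded, and that $\sup r_n<\inf 2/(\tau_nh_n\|A\|^2)$. If $\inf r_n>0$, then $x_n\to P_{\mathbf G}x_1$.*

It is natural to try to replace $\inf r_n>0$ by $\sum r_n=\infty$, the usual condition for gradient methods. The square summability of the increments, used by Bauschke and Combettes [3], readily shows that $\sum r_n^2=\infty$ suffices (Theorem 3.1). A counterexample with a specially chosen starting point would still leave open whether $\sum r_n=\infty$ suffices for almost all starting points.

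In this paper we show that it does not, already for two metric projections in the plane. For the problem formed by a hyperplane and a point on it, and for regular nondegenerate step sizes, we find the exact conditions for convergence from every, almost every and Baire generic starting point in an open cone. They are the divergence of $\sum r_n^2$, $\sum r_n^{3/2}$ and $\sum r_n$, respectively (Theorem 3.3). The step sizes are deterministic. For the same problem, Byrne's iteration [4], on which (1) is built, converges from every point when $\sum r_n=\infty$.

Informally, the exponent $3/2$ arises as follows. A rescaled error $w$ nearly follows $w\mapsto(w-1/w)/2$. This is Newton's map for $w^2+1$, which is conjugate to angle doubling; see [13]. An ordinary step makes progress of order $r_n^2$. A visit to a window of width $\sqrt{r_n}$ about $w=0$ makes progress of order $r_n$, and typical orbits make such visits with frequency $\sqrt{r_n}$. To prove this we adapt the variation inequality of Lasota and Yorke [9] to families of curves, in the spirit of Dolgopyat's standard pairs [5].

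The closest lower bounds known to us concern worst-case rates. Pang [11] showed that the $O(1/n)$ bound for the objective values of Haugazeau's method is attained in a simple example. Halbey et al. [6] constructed slow Frank–Wolfe orbits on a ball and observed numerically that other orbits are faster and erratic. The study of renormalized algorithms as dynamical systems is developed in [12]. We have not found an almost everywhere step size criterion for the hybrid method in the literature.

## 2. Preliminaries

The first part of the proof of [14, Theorem 3.2] needs only $r_n>0$ in place of $\inf r_n>0$. It shows that $\mathbf G\subset C_n\cap D_n$ and that, for $z\in\mathbf G$,
$$\|z_n-z\|^2\le\|x_n-z\|^2-r_nh_n^2\Big(\frac2{\tau_nh_n}-r_n\|A\|^2\Big)\|Ax_n-T_nAx_n\|^2.\tag2$$
Put $z_0=P_{\mathbf G}x_1$. Since $x_{n+1},z_0\in D_n$ and $x_{n+1}\in C_n$, the sequence $\|x_n-x_1\|$ is nondecreasing, and
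$$\begin{gathered}\sum\|x_{n+1}-x_n\|^2<\infty,\qquad \|x_n-y_n\|\le2\|x_{n+1}-x_n\|,\\ \|x_n-z_0\|^2\le\|z_0-x_1\|^2-\|x_n-x_1\|^2.\end{gathered}\tag3$$

**The model problem.** Let $\dim H\ge2$, let $\mathbf n$ be a unit vector, and put $L=\mathbf n^\perp$. In (1) take
$$V=H,\quad A=I,\quad S_n=P_L,\quad T_n=P_{\{0\}},\quad \alpha_n=\lambda_n=h_n=1,\quad r_n\in(0,1].$$
Then $\mathbf G=\{0\}$ and $y_n=z_n=(1-r_n)P_Lx_n$. If $P_Lx_1\neq0$, the iterates stay in the plane spanned by $P_Lx_1$ and $\mathbf n$. After scaling, we may therefore assume that
$$H=\mathbb R^2,\qquad L=\mathbb R\times\{0\},\qquad x_1=(1,\beta),$$
where $\beta=\langle x_1,\mathbf n\rangle/\|P_Lx_1\|$ in the original space.

We often drop the index $n$ and mark the index $n+1$ by a prime. Write $x=(\xi,\eta)$ and put
$$v=r\xi,\qquad g=x-z_n=(v,\eta),\qquad k=\frac{\eta-\beta}{1-\xi},\qquad u=\eta+kv,$$
$$s=\tfrac12\big(\|x_1\|^2-\|x_1-x\|^2\big)=\xi+\beta\eta-\tfrac12(\xi^2+\eta^2).$$
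We use $k$ and $u$ only when $\xi<1$. Then $x_1-x=(1-\xi)(1,-k)$. Also
$$C_n=\{q:\langle x-q,g\rangle\ge\|g\|^2/2\}.$$
The sequence $s_n$ is nonincreasing, and $\|x_n\|^2\le2s_n$ by (3). Hence $x_n\to0$ if and only if $s_n\to0$.

**Lemma 2.1.** *For every $\beta$, the sequence $\{x_n\}$ converges to a point of $L$. If this point is $0$, then $\sum r_n=\infty$.*

**Proof.** By (3), $g_n\to0$, so $\eta_n\to0$. As $\|x_n-x_1\|$ converges, so does $|1-\xi_n|$. Since $\xi_{n+1}-\xi_n\to0$, the sequence $\xi_n$ converges.

Suppose that $x_n\to0$ and $\sum r_n<\infty$. If $0\in\operatorname{int}D_n$, then $x_n\ne0$ and $\|z_n\|<\|x_n\|$, so $0\in\operatorname{int}C_n$. Since $D_1=H$ and $C_n\cap D_n\subset D_{n+1}$, we have $0\in\operatorname{int}D_n$ for all $n$.

For large $n$, the point $(a,0)$ lies in $D_n$ exactly when $a\le a_n:=\xi_n-k_n\eta_n$. Thus $a_n>0$ and $a_n\to0$. The point lies in $C_n$ exactly when
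$$r\xi a\le(r-r^2/2)\xi^2+\eta^2/2.$$
Choose $K\ge(1+k_n^2)/2$ for all large $n$. Then $a=(1-Kr_n)a_n\geq 0$ satisfies this inequality for large $n$. This is clear if $\xi\le0$, and otherwise follows from $r\xi|k\eta|\le(k^2r^2\xi^2+\eta^2)/2$. Therefore $a_{n+1}\ge(1-Kr_n)a_n$, which contradicts $a_n\to0$. □

We next compute one step, assuming $\xi<1$ and $x\ne0$. The projection of $x_1$ onto the line $\partial C_n$ lies in $D_n$ exactly when
$$2(1-\xi)u^2\le(v-k\eta)\|g\|^2.\tag4$$
In that case $x_1\notin C_n$, and $x'$ is this projection. We call this a *face step*:
$$\begin{aligned}x'&=x-\frac g2-\frac{(1-\xi)u}{\|g\|^2}(-\eta,v),\\ 2(s-s')&=(1-\xi)(v-k\eta)+\frac{\|g\|^2}4-\frac{(1-\xi)^2u^2}{\|g\|^2}.\end{aligned}\tag5$$
Otherwise $x'\in\partial C_n\cap\partial D_n$, and we have a *corner step*:
$$\begin{gathered}x'=x-t(k,1),\qquad t=\frac{\|g\|^2}{2u}=\frac u2-kv+\frac{(1+k^2)v^2}{2u},\\ \eta'=\frac u2-\frac{(1+k^2)v^2}{2u},\qquad s-s'=\frac{1+k^2}2t^2.\end{gathered}\tag6$$
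If equality holds in (4), the formulas agree and the step is of both types.

Fix a sufficiently small absolute constant $\varepsilon>0$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute and independent of $\varepsilon$. Put
$$\rho=rs,\qquad w=u/\rho=\sinh\phi,\qquad \ell=\log s.$$
A step is *admissible* if
$$r,\ |r'/r-1|,\ |\beta|\le\varepsilon,\qquad 0<s\le\varepsilon,\qquad \rho w^2\le1.$$
Then $|u|\le\sqrt\rho\le\varepsilon$. Define $\psi$ by
$$w=\pm\exp(\pm\psi)\ \text{ in a corner step},\qquad w=-\rho\sinh\psi\ \text{ in a face step},$$
where both signs are the sign of $w$. In a corner step, $\sinh\psi=(w-1/w)/2$. Finally, put
$$\omega=\varepsilon\big(1/\cosh\phi+\sqrt\rho\cosh\phi\big)=O(\varepsilon).$$

**Lemma 2.2.** *An admissible step has the following properties.*

(a) *A face step has $|w|\le1/4$. For $|w|\le1/4$, condition (4) reads $|w|\le\Psi$, where*
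$$\Psi=(1+O(\varepsilon))\sqrt{\rho(1+w^2)/2}$$
*has first derivatives $O(\sqrt\rho)$ in $(w,\ell,\beta/\varepsilon)$. For both types of step, $\rho\cosh^2\psi\le\frac12+O(\varepsilon)$.*

(b) *We have $\phi'=\psi+\Phi$ and $\ell'=\ell+\Lambda$, where $\Phi,\Lambda=O(\varepsilon)$ are analytic in $(\psi,\ell,\beta)$. Each of their partial derivatives of order one or two, containing $j$ differentiations in $\beta$, is $O\big(\omega(\varepsilon^{-1}\cosh\phi)^j\big)$.*

(c) *We have $\rho'w'^2\le1$ and*
$$s-s'\asymp\min\{\rho,\ \rho^2(w^2+w^{-2})\},\qquad s-s'\ge c\rho^2\cosh^2\phi'.$$
*If $|w|>1$, then $\cosh\phi'\le\frac34\cosh\phi$.*

**Proof.** The point $x$ is near $0$, because $\|x\|^2\le2s$. At $x=0$ and $\beta=r=0$, the derivative of $x\mapsto(s,u)$ is the identity. Hence $x$ is a holomorphic function of $(s,u,\beta,r)$ near $0\in\mathbb C^4$, and it vanishes when $s=u=0$. It follows that
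$$v=\rho(1+f_1)+ruf_2,\qquad \eta=u-kv,\tag7$$
where $f_1,f_2,k$ are holomorphic and vanish at the origin. In particular they are $O(\varepsilon)$. For complex arguments, $\|g\|^2$ means $v^2+\eta^2$.

(a) At a real admissible point, (7) gives $\|g\|^2=(1+O(\varepsilon))\rho^2(1+w^2)$ and $\|g\|=O(\varepsilon)$. Thus (4) implies $w^2\le C\varepsilon(1+w^2)$, so $|w|\le1/4$.

Now let $w$ be complex with $|w|\le1/2$, and let $\ell$ and $\beta/\varepsilon$ vary in complex discs of radius $1$. Then
$$\Psi^2:=\frac{(v-k\eta)\|g\|^2}{2(1-\xi)\rho^2}=\frac\rho2(1+w^2)(1+O(\varepsilon)).$$
Cauchy's estimates give the derivative bounds. Consequently $w^2\le(\frac12+O(\varepsilon))\rho$ in a face step, and $(\frac12-O(\varepsilon))\rho\le w^2\le1/\rho$ in a corner step. The bound for $\rho\cosh^2\psi$ follows.

(b) Fix a real admissible point and let $X$ be the value of $\cosh\psi$ there. Let $(\psi,\ell,\beta)$ range over the complex polydisc about this point with radii $1/2$, $1$ and $\varepsilon/\cosh\phi$. On it $|\rho|$ changes by a bounded factor, $\rho X^2=O(1)$, and $s,u,\beta=O(\varepsilon)$. Inside error terms, $s$, $\rho$ and $\omega$ denote the values at the centre.

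In a corner step, $|w|+1/|w|=O(X)$, and (7) gives
$$v^2/u=\rho(1+f_1)^2/w+2r\rho(1+f_1)f_2+r^2uf_2^2.\tag8$$
By (6), we obtain $t=O(\rho X)$ and $s'/s=1+O(r\rho X^2)$, together with
$$\eta'=\rho\sinh\psi+O(\varepsilon\rho X),\qquad r'\xi'=O(\rho X).\tag9$$
In a face step, $w=O(\rho X)=O(\varepsilon)$, $v=\rho(1+O(\varepsilon))$ and $\eta=O(\varepsilon\rho)$. Then (5) gives
$$\eta'=-w(1+O(\varepsilon))+O(\varepsilon\rho),\qquad \xi'=O(s+\varepsilon|w|),\qquad s'/s=1+O(r),$$
so (9) holds again. In both cases $k'=O(\varepsilon)$, and therefore
$$w'=\frac{\eta'+k'r'\xi'}{r's'}=\sinh\psi+O(\varepsilon X).$$
Since $|\cosh|\asymp X$ within distance $1$ of the central value of $\psi$, we get $\Phi,\Lambda=O(\varepsilon)$ on the polydisc. If $|w|\le1$ at the centre, then $\omega\asymp\varepsilon$, and Cauchy's estimates prove (b).

Suppose that $|w|>1$ at the centre. Then $X\asymp\cosh\phi$ and $\Lambda=O(r\rho X^2)=O(\omega)$. Insert (6)–(8) into $u'=\eta'+(r'/r)k'(v-rkt)$ and keep the terms proportional to $ru$. This gives
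$$u'=\rho\sinh\psi+ruP+O(\varepsilon\rho),$$
where $P$ is a fixed polynomial in $k,k',f_2,r,r'/r$.

On the polydisc, $P$ differs from its central value $P_0$ by $O(s+\rho X+\varepsilon/X)$. Indeed, $k$ and $f_2$ have bounded derivatives in $(s,u,\beta)$, and $k'=-\beta+O(s+\rho X)$. Also $u=2\rho\sinh\psi+O(\rho)$. Hence
$$w'=c_0\sinh\psi+O(\varepsilon+r\rho X^3),\qquad c_0=(r/r')(1+2rP_0)=1+O(\varepsilon).$$
The error is $O(\omega X)$. Moreover $c_0\sinh\psi=\sinh(\psi\pm\log c_0)+O(\varepsilon/X)$, with the sign of $w$ at the centre. Thus $\Phi=\pm\log c_0+O(\omega)$ on the polydisc, and Cauchy's estimates again apply.

(c) By (b), $\cosh\phi'=(1+O(\varepsilon))\cosh\psi$ and $\rho'=(1+O(\varepsilon))\rho$. So $\rho'w'^2\le1$ by (a). In a face step, (4) and (5) give $s-s'\asymp\rho$. In a corner step, (6) gives $s-s'\asymp\rho^2\cosh^2\psi$. With (a), these prove the two estimates for $s-s'$. Finally, $\cosh\psi=\cosh^2\phi/(2|w|)\le\cosh\phi/\sqrt2$ when $|w|>1$. □

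## 3. Main results

We begin with the sufficient condition, which holds in the full generality of Theorem 1.1.

**Theorem 3.1.** *Theorem 1.1 remains true if $\inf r_n>0$ is replaced by $r_n>0$ and $\sum r_n^2=\infty$.*

**Proof.** Here constants depend on the data. Put $b_n=\|Ax_n-T_nAx_n\|$. By (2) and (3),
$$r_nb_n^2\le C\|x_n-z_n\|\le C\|x_{n+1}-x_n\|.$$
Hence $\sum r_n^2b_n^4<\infty$, and $b_n\to0$ along a subsequence. Along it, the point $q_n=x_n-r_nh_nA^*J_V(Ax_n-T_nAx_n)$ satisfies $q_n-x_n\to0$ and $\lambda_n(q_n-S_nq_n)=q_n-z_n\to0$.

Condition (I) applies to subsequences, because the missing terms can be filled in with a common fixed point. Thus $\{x_n\}$ has a weak cluster point $\bar x\in\mathbf G$. Now $\|z_0-x_1\|\le\|\bar x-x_1\|\le\lim\|x_n-x_1\|$, and (3) gives $x_n\to z_0$. □

**Definition 3.2.** For $\{r_n\}\subset(0,1]$ put
$$\bar\xi_n=\prod_{j<n}\Big(1-\frac{r_j}2\Big),\qquad m_n=\frac{1-\bar\xi_{n+1}}{r_n\bar\xi_n},\qquad \nu_1=1,\quad \nu_{n+1}=1-m_n\nu_n.$$
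We call $\{r_n\}$ *nondegenerate* if $\{\nu_n\}$ is unbounded.

By Lemma 4.1 below, every null sequence in $(0,1]$ can be made nondegenerate by changing its first two terms.

**Theorem 3.3.** *Let $\{r_n\}\subset(0,1]$ be nondegenerate, with $r_n\to0$ and $r_{n+1}/r_n\to1$. Then there is $\delta>0$, depending only on $\{r_n\}$, such that in the model problem the set*
$$\mathcal G=\{\beta\in[-\delta,\delta]:x_n\to0\}$$
*has the following properties.*

(i) *If $\sum r_n^2=\infty$, then $\mathcal G=[-\delta,\delta]$. Otherwise its complement is dense in $[-\delta,\delta]$.*

(ii) *If $\sum r_n^{3/2}=\infty$, then $\mathcal G$ has full Lebesgue measure. Otherwise it has measure zero.*

(iii) *If $\sum r_n=\infty$, then $\mathcal G$ is a dense $G_\delta$ set. Otherwise it is empty.*

*For $\beta\in[-\delta,\delta]\setminus\mathcal G$, the sequence $\{x_n\}$ converges to a point that is not a solution.*

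Lemma 2.1 proves the last assertion, and proves the whole theorem when $\sum r_n<\infty$. For the rest of this section we assume the hypotheses of Theorem 3.3 and $\sum r_n=\infty$.

For a function $f$ of a variable $\phi$, put
$$[f]_\phi=\max\{|f_\phi|,\tfrac12|f_{\phi\phi}|\},$$
a pointwise quantity. A *piece at time $n$* is a compact interval $\Gamma$ of values of $\beta$, of positive length, with the following properties. Step $n$ is admissible on $\Gamma$, the functions $\phi=\phi_n$ and $\ell=\ell_n$ are analytic on $\Gamma$, and $d\phi/d\beta\ne0$. With $\phi$ as the variable, we also require
$$[\ell]_\phi\le1,\qquad \cosh\phi\,[\beta]_\phi\le\varepsilon.\tag{10}$$
The first inequality shows that $s$ and $\rho$ vary by a bounded factor on the part of a piece where $|\phi|\le1$.

**Lemma 3.4.** *There are $N$ and $\delta>0$ such that $[-\delta,\delta]$ is a piece at time $N$ on which $|w_N|\le1$. Cutting it successively where the type of step changes divides it, at each time $n\ge N$, into finitely many pieces. Each piece is cut at no more than two points. In particular, $w_n$ and $s_n$ are continuous on $[-\delta,\delta]$.*

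**Proof.** *The first piece.* For $\beta=0$ we have $x_n=(\bar\xi_n,0)\to0$, and (4) is strict for $n\ge2$. Also $x_2=x_1-g_1/2$ for every $\beta$. Thus each $x_n$ is analytic near $\beta=0$. By symmetry, $\phi_n$ is odd in $\beta$ and $\ell_n$ is even.

In these steps $x_1-x_{n+1}$ is parallel to $g_n$, that is,
$$(\beta-\eta_{n+1})r_n\xi_n=(1-\xi_{n+1})\eta_n.$$
Differentiating at $\beta=0$ shows that $d\eta_n/d\beta=\nu_n$ there. Since $m_n\to\infty$ and $\{\nu_n\}$ is unbounded, $|\nu_n|\to\infty$. Hence, at $\beta=0$,
$$\Big|\frac{d\phi_n}{d\beta}\Big|=\frac1{\rho_n}\Big|\nu_n+\frac{r_n\bar\xi_n(\nu_n-1)}{1-\bar\xi_n}\Big|\to\infty.$$
So $\beta_\phi\to0$ at this point, while $\beta_{\phi\phi}=\ell_\phi=0$ by parity.

For large $n$ the step at $\beta=0$ is admissible, with $\phi_\psi=-\rho$ and $\phi_{\psi\psi}=0$. Lemma 2.2(b) and the chain rule then give
$$|\ell'_{\phi'\phi'}|\le2\rho^2|\ell_{\phi\phi}|+C\varepsilon .$$
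Thus eventually $[\ell]_\phi\le1/4$ at $\beta=0$. Choose $N$ large, so that also $r_n,|r_{n+1}/r_n-1|\le\varepsilon$ for $n\ge N$. By continuity, a small interval $[-\delta,\delta]$ is a piece at time $N$ with $[\ell]_\phi\le1/2$ and $|w_N|\le1$.

*The induction step.* On a piece, Lemma 2.2(a) and (10) show that $w\pm\Psi$ are strictly increasing in $\phi$ where $|w|\le1/4$. The face steps therefore occupy an interval of $\phi$-length $O(\sqrt\rho)$, and at most two cuts are needed. Admissibility persists by Lemma 2.2.

On each part put $\sigma=|\phi_\psi|$. In a corner step,
$$\sigma=|\tanh\phi|,\qquad |\phi_{\psi\psi}|=\sigma(1-\sigma^2),\qquad \sigma\cosh\psi=\tfrac12\cosh\phi.\tag{11}$$
In a face step, differentiating $\sinh\phi=-\rho\sinh\psi$ gives
$$\phi_\psi=-\frac{\rho\cosh\psi}{\cosh\phi-\ell_\phi\sinh\phi}.$$
Since $\phi=O(\varepsilon)$, it follows from (10) that
$$\sigma=(1+O(\varepsilon))\rho\cosh\psi=O(\varepsilon),\qquad |\phi_{\psi\psi}|\le(1+O(\varepsilon))\sigma.\tag{12}$$
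In both cases $\sigma^2+\frac12|\phi_{\psi\psi}|\le\sigma\le1$, so $[f]_\psi\le\sigma[f]_\phi$ for every $f$. In both cases also $\sigma\cosh\psi\le(\frac12+O(\varepsilon))\cosh\phi$.

By (10) and Lemma 2.2(b), the first two $\psi$-derivatives of $\Phi$ and $\Lambda$ along the piece are $O(\omega)$. Hence $\phi'$ is a coordinate, and $[f]_{\phi'}\le(1+C\omega)[f]_\psi$. We obtain
$$\cosh\phi'\,[\beta]_{\phi'}\le\tfrac34\cosh\phi\,[\beta]_\phi,\qquad [\ell']_{\phi'}\le\sigma[\ell]_\phi+C\omega.\tag{13}$$

It remains to iterate the second inequality for a fixed $\beta$. When $|w|\le1$, we have $\sigma\le3/4$. Along a run of consecutive steps with $|w|>1$, Lemma 2.2 shows that $1/\cosh\phi$ increases geometrically and $\sqrt\rho\cosh\phi$ decreases geometrically. Both are at most $2$, so the sum of $\omega$ over the run is $O(\varepsilon)$. Iterating (13) from time $N$ therefore gives
$$[\ell']_{\phi'}\le\frac12+C\varepsilon\sum_{j\ge0}\Big(\frac34\Big)^j\le1.$$
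This completes the induction. □

Fix $\kappa\in\{0,3/2\}$. For a piece $\Gamma$ define
$$p(\phi)=s^\kappa|\beta_\phi|\cosh\phi$$
on $\phi(\Gamma)$, and put $p=0$ elsewhere. Then
$$M(\Gamma):=\int_\Gamma s^\kappa\,d\beta=\int_{\mathbb R}\frac{p(\phi)}{\cosh\phi}\,d\phi.\tag{14}$$
Let $p^+(\Gamma)$ and $p^-(\Gamma)$ be the supremum and infimum of $p$ on $[-1,1]$.

**Lemma 3.5.** *Let $\Omega\subset[-\delta,\delta]$ be a compact interval of positive length, divided into pieces $\Gamma$ by the partition at time $n$. For all sufficiently large $n$,*
$$\sum_\Gamma p^+(\Gamma)\le\int_\Omega s_n^\kappa\,d\beta,\qquad \sum_\Gamma p^-(\Gamma)\ge\frac14\int_\Omega s_n^\kappa\,d\beta.$$

**Proof.** Put $W=(\cosh\phi)^{-1/2}$ and
$$Z(\Gamma)=\int_{\mathbb R}W\,|dp|,$$
where $|dp|$ includes the jumps at the two endpoints. Clearly $p^+-p^-\le CZ$. For $\phi>1$ we have $|p(\phi)-p^-|\le CZ+\int_{[1,\phi]}|dp|$, and similarly for $\phi<-1$. Since $\int_a^\infty(\sinh\phi)^{-1/2}d\phi\le CW(a)$ for $a\ge1$, Fubini's theorem gives
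$$\int|p-p^-|\,|\sinh\phi|^{-1/2}d\phi\le CZ.$$
Using $1/\cosh\phi\le|\sinh\phi|^{-1/2}$ and $\int d\phi/\cosh\phi=\pi$, we deduce that
$$|\pi p^\pm-M|\le CZ,\qquad \int p\,|\sinh\phi|^{-1/2}d\phi\le C(M+Z).\tag{15}$$

Let $\Gamma'\subset\Gamma$ be a piece at the next time, and write $W'=(\cosh\phi')^{-1/2}$. At corresponding points, $p'=\chi p$ with
$$\chi=\chi_0\,\frac{\sigma\cosh\psi}{\cosh\phi},\qquad \chi_0=\frac{\exp(\kappa\Lambda)\cosh(\psi+\Phi)}{(1+d\Phi/d\psi)\cosh\psi}.$$
Here $\chi_0=1+O(\varepsilon)$ and $d\chi_0/d\psi=O(\varepsilon)$. We estimate the terms in
$$W'|dp'|\le W'\chi\,|dp|+W'p\,|\chi_\phi|\,|d\phi|.$$

*Corner steps.* By (11), $\chi=\chi_0/2$ and $W'=(1+O(\varepsilon))\sqrt{2\sigma}\,W$. Hence
$$W'\chi\le\tfrac34W,\qquad W'|\chi_\phi|\le C\varepsilon|\sinh\phi|^{-1/2}.$$
By (15), the second term contributes at most $C\varepsilon(M+Z)$.

*Face steps.* By (12), $\chi\asymp\rho\cosh^2\psi$ and $|\chi_\psi|\le C\chi$, so $|\chi_\phi|\le C\cosh\psi$. Since $\cosh\psi\le\rho^{-1/2}$,
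$$W'\chi\le C\rho^{1/4}\le\tfrac34W,\qquad W'|\chi_\phi|\le C\rho^{-1/4}.$$
The interval has length $O(\sqrt\rho)$, so the second term contributes at most $C\rho^{1/4}p^+\le C\sqrt\varepsilon\,p^+$.

*Endpoints.* At an old endpoint, the bound $W'\chi\le\frac34W$ applies. At a new cut, $W'\chi\le C\rho^{1/4}$ on both sides, because $\sigma=O(\sqrt\rho)$ on the corner side. The new endpoints thus contribute at most $C\sqrt\varepsilon\,p^+$.

Adding these estimates and using (15), we get
$$\sum_{\Gamma'\subset\Gamma}Z(\Gamma')\le\tfrac34Z(\Gamma)+C\sqrt\varepsilon\,\big(M(\Gamma)+Z(\Gamma)\big).$$
Let $M_n$ and $Z_n$ be the sums of $M$ and $Z$ over the pieces of $\Omega$. They are finite, and $M_{n+1}=(1+O(\varepsilon))M_n$. Therefore
$$\frac{Z_{n+1}}{M_{n+1}}\le\frac45\,\frac{Z_n}{M_n}+C\sqrt\varepsilon,$$
and $\limsup Z_n/M_n\le C\sqrt\varepsilon$. Since $1/4<1/\pi<1$, summing the first inequality of (15) proves the lemma. □

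**Proof of Theorem 3.3.** We start with (ii), and take $\Omega=[-\delta,\delta]$. From now on constants may depend on $\{r_n\}$. On each piece that meets $\{|\phi|\le1\}$, let $\bar s$ and $\bar\rho=r_n\bar s$ be the values at one such point.

Take $\kappa=3/2$. If $p^-(\Gamma)>0$, then $\phi(\Gamma)\supset[-1,1]$. For $|\phi|\le\sqrt{\bar\rho}$, Lemma 2.2(c) gives $s-s'\ge c\bar\rho$. The change of variable in (14) yields
$$\int_\Gamma(s-s')\,d\beta\ge c\,\bar s^{-3/2}\bar\rho^{3/2}p^-(\Gamma)=c\,r_n^{3/2}p^-(\Gamma).$$
The resulting bound is trivial if $p^-(\Gamma)=0$. By Lemma 3.5, for large $n$,
$$\int_\Omega(s_n-s_{n+1})\,d\beta\ge c\,r_n^{3/2}\int_\Omega s_n^{3/2}\,d\beta\ge c\,r_n^{3/2}\int_\Omega s_\infty^{3/2}\,d\beta,$$
where $s_\infty=\lim s_n$. The left side is summable in $n$. Hence $\sum r_n^{3/2}=\infty$ forces $s_\infty=0$ almost everywhere.

For the converse, take $\kappa=0$ and put
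$$\Delta_n=s_{n+1}^{-1/2}-s_n^{-1/2}\asymp s_n^{-3/2}(s_n-s_{n+1}).$$
Lemma 2.2(c) gives
$$\int_{\Gamma\cap\{|w_n|\le1\}}\Delta_n\,d\beta\le Cp^+(\Gamma)\,\bar s^{-3/2}\int_{-1}^1\min\{\bar\rho,\bar\rho^2/\phi^2\}\,d\phi\le Cr_n^{3/2}p^+(\Gamma).$$
By Lemma 3.5, it follows that
$$\int_{\{|w_n|\le1\}}\Delta_n\,d\beta\le Cr_n^{3/2}\qquad(n\ge N).\tag{16}$$

The remaining steps are controlled by these. Suppose that $|w_j|\le1$ and $|w_{j+1}|,\dots,|w_{j+i}|>1$. Along this run $\cosh\phi$ contracts by a factor at most $3/4$ per step, while $s$ and $\rho$ change by factors $1+O(\varepsilon)$. So Lemma 2.2(c) gives
$$\Delta_{j+i}\le C(2/3)^i\,s_j^{-3/2}\rho_j^2\cosh^2\phi_{j+1}\le C(2/3)^i\Delta_j.$$
Since $|w_N|\le1$, every run is preceded by such an index $j\geq N$. Together with (16), this shows that
$$\int_\Omega s_n^{-1/2}\,d\beta\le C\Big(1+\sum_{j<n}r_j^{3/2}\Big).$$
If the series converges, monotone convergence gives $s_\infty>0$ almost everywhere. This proves (ii).

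We turn to (i) and (iii). The first assertion of (i) is a case of Theorem 3.1. Let $\Omega\subset[-\delta,\delta]$ be any compact interval of positive length. By Lemma 3.5, some piece of $\Omega$ at some time $n$ has $p^->0$. Hence $w_n(\Omega)\supset[-1,1]$. We shall use the following fact: if a continuous image of a compact interval contains $[a,b]$, then some compact subinterval has image exactly $[a,b]$.

Choose $\Omega_n\subset\Omega$ with $w_n(\Omega_n)=[0.4,0.8]$. By Lemma 2.2(b), the values $w_n=0.4$ and $w_n=0.8$ lead to $w_{n+1}=-1.05+O(\varepsilon)$ and $w_{n+1}=-0.225+O(\varepsilon)$. So there is $\Omega_{n+1}\subset\Omega_n$ with $w_{n+1}(\Omega_{n+1})=[-0.8,-0.4]$. Continuing with alternating signs, we find $\beta\in\Omega$ with $0.4\le|w_j|\le0.8$ for all $j\ge n$. For this $\beta$,
$$s_j-s_{j+1}\le Cr_j^2s_j^2.$$
Thus $s_\infty>0$ if $\sum r_j^2<\infty$. This proves (i).

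Next choose $\Omega_n\subset\Omega$ on which $w_n/\rho_n$ has range $[-1,1]$. All these steps are face steps, and $w_{n+1}=-w_n/\rho_n+O(\varepsilon)$. The range of $w_{n+1}/\rho_{n+1}$ on $\Omega_n$ therefore contains $[-1,1]$, and we can repeat the choice. We obtain $\beta\in\Omega$ for which every step from $n$ on is a face step. Then
$$s_{j+1}\le(1-cr_j)s_j,$$
so $s_j\to0$. Hence $\mathcal G$ is dense. Finally,
$$\mathcal G=\bigcap_{m\geq1}\bigcup_{n\ge N}\{s_n<1/m\}$$
is a $G_\delta$ set, because each $s_n$ is continuous. This proves (iii). □

## 4. Applications

We first verify nondegeneracy in the cases needed below.

**Lemma 4.1.** *A null sequence $\{r_n\}\subset(0,1]$ is nondegenerate if $r_1=1$ and $r_2\le2/3$. So is $r_n=n^{-\gamma}$ for $1/2<\gamma\le1$.*

**Proof.** In both cases $\bar\xi_2=\nu_2=1/2$, and
$$m_n=\frac{1-\bar\xi_n}{r_n\bar\xi_n}+\frac12\ge\frac1{r_n}+\frac12\quad(n\ge2),\qquad \nu_3=\frac34-\frac1{2r_2}.$$
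Suppose that $\{\nu_n\}$ is bounded. Then $\nu_n=(1-\nu_{n+1})/m_n\to0$. Backward induction from large indices gives $0<\nu_n<1/m_n$ for all $n\ge2$.

If $r_2\le2/3$, then $\nu_3\le0$, a contradiction. If $r_n=n^{-\gamma}$, then $\nu_3<1/20$, $\bar\xi_3\ge1/4$ and $m_3\le19/2$. Thus $\nu_4>1/2>1/m_4$, again a contradiction. □

Combining Lemmas 2.1 and 4.1 with Theorems 3.1 and 3.3 gives four regimes.

**Theorem 4.2.** *In the model problem let $r_n=n^{-\gamma}$, $\gamma>0$. For $1/2<\gamma\le1$ there is $\delta=\delta(\gamma)>0$ such that the following holds.*

(1) *If $\gamma\le1/2$, the method finds the solution from every starting point.*

(2) *If $1/2<\gamma\le2/3$, it finds the solution for almost every $\beta\in[-\delta,\delta]$, but fails for a dense set of such $\beta$.*

(3) *If $2/3<\gamma\le1$, it fails for almost every $\beta\in[-\delta,\delta]$, but finds the solution for a residual set of such $\beta$.*

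(4) *If $\gamma>1$, it fails from every starting point with $P_Lx_1\ne0$.*

In high dimension, the cone $|\beta|\le\delta$ contains nearly all directions.

**Theorem 4.3.** *In the model problem let $H=\mathbb R^d$, $d\ge2$, and $r_n=n^{-\gamma}$ with $1/2<\gamma\le1$. Let $x_1$ be uniformly distributed on the unit sphere. There is $c_\gamma>0$, independent of $d$, such that with probability at least $1-2e^{-c_\gamma d}$ the sequence $\{x_n\}$ converges to the solution if $\gamma\le2/3$, and to a non-solution if $\gamma>2/3$.*

**Proof.** The random variable $\beta$ has a density. The inequality $|\beta|>\delta$ means that $|\langle x_1,\mathbf n\rangle|>a$, where $a=\delta/\sqrt{1+\delta^2}$. By the spherical cap estimate [2, Lemma 2.2], this has probability at most $2e^{-da^2/2}$. Now apply Theorem 4.2 and Lemma 2.1. □

The same thresholds govern the resolvent parameters $t_n$ in [14, Theorem 4.6], where $\inf t_n>0$ is assumed. No geometric assumption on $V$ removes them.

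**Theorem 4.4.** *Let $V$ be uniformly convex and smooth, and let $\mathbf v\in V$ be a unit vector. Put $H=\mathbb R^2$, $L=\mathbb R\times\{0\}$ and $A(\xi,\eta)=\xi\mathbf v$. Let $Q_t$ be the metric resolvent of the maximal monotone operator $J_V$. Suppose that $t_1=2$, $0<t_n\le4/5$ for $n\ge2$, $t_n\to0$ and $t_{n+1}/t_n\to1$. Consider the hybrid method with $x_1=(1,\beta)$ and*
$$y_n=z_n=P_L\big(x_n-\tfrac32A^*J_V(Ax_n-Q_{t_n}Ax_n)\big).$$
*Then the conclusions of Theorem 3.3 hold with $t_n$ in place of $r_n$ in the three series.*

**Proof.** The resolvent equation $J_V(Q_tq-q)+tJ_VQ_tq=0$ gives $Q_tq=q/(1+t)$. Also $A^*J_V(\xi\mathbf v)=(\xi,0)$. The iteration is therefore that of the model problem with
$$r_n=\frac{3t_n}{2(1+t_n)}\asymp t_n.$$
Since $r_1=1$ and $r_n\le2/3$ for $n\ge2$, Lemma 4.1 and Theorem 3.3 apply. □

Our almost everywhere statements concern the model problem, the cone $|\beta|\le\delta$, and step sizes as in Theorem 3.3. We have not determined the almost everywhere behaviour outside this cone, and we do not claim that $\sum r_n^{3/2}=\infty$ suffices for other split problems.
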